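# A short proof of the corrected quadratic error expansion of the local linear conditional hazard estimator for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merouan, Mechab and Massim (2018) state an expansion of the mean squared error of the local linear estimator of a conditional hazard function, for independent data with a functional covariate. We show that the printed statement is false: the error can be infinite, the bias has a wrong sign, and the variance lacks a factor. We give a short, self-contained proof of the corrected expansion, with the same remainder and the same bandwidth conditions. It holds for the original estimator on events of probability tending to one, and unconditionally after truncation at a level tending to infinity. To the original hypotheses we add four conditions that the original proof uses tacitly, and we show that none of the four can be deleted.

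**Key words:** conditional hazard function, functional covariate, local linear smoothing, mean squared error, linearization.

**AMS 2010 Mathematics Subject Classification:** 62G05, 62G20.

**Résumé.** Le développement de l'erreur quadratique énoncé par Merouan, Mechab et Massim (2018) est faux tel qu'il est imprimé. Nous en démontrons brièvement une version corrigée, valable pour l'estimateur initial sur des événements de probabilité tendant vers un, et sans restriction pour l'estimateur tronqué. Quatre conditions, implicites dans la preuve d'origine, sont ajoutées ; aucune ne peut être supprimée.

## 1. Introduction

When the covariate is a curve, nonparametric smoothing is governed by small ball probabilities in a semi-metric space (Ferraty and Vieu (2006)). Barrientos-Marin et al. (2010) proposed a local linear smoother in this setting. Its quadratic error was studied by Rachdi et al. (2014) for the conditional density and by Demongeot et al. (2014) for the conditional distribution function. For regression, see Zhou and Lin (2016) on asymptotic normality and Matsuoka and Torrent (2026) on strong consistency under dependence.

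Kernel estimators of the conditional hazard function were treated by Ferraty et al. (2008), Quintela-del-Río (2008) and Rabhi et al. (2013). The local linear version is due to Massim and Mechab (2016), and Goutal et al. (2022) consider its asymptotic normality for mixing data. Its mean squared error is the subject of Theorem 1 of Merouan, Mechab and Massim (2018), cited below as [MMM]. Their argument is the only one we know for that expansion. It passes through two auxiliary theorems and seven lemmas, with four variance or covariance expansions of double sums.

Our aim is a simpler proof. The theorem cannot be proved as printed, because it is false (Proposition 1). We prove a corrected form, Theorem 1, which differs from it in three respects.

1. The constants are corrected.
2. The estimator is either restricted to an event of probability tending to one, or truncated at a bound that the proof in [MMM] takes for granted.
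3. Four conditions used tacitly in [MMM] are stated. None can be deleted (Proposition 2).

The remainder and the bandwidth conditions are unchanged.

The proof does not analyse the estimators of the density and of the distribution function. An exact identity expresses the error of the hazard estimator through a single residual. The Cauchy–Schwarz inequality then replaces the error by one average of independent variables, whose second moment is the answer. No covariance has to be computed, and no result on kernel estimators is quoted.

The ingredients are classical. Subtracting the target times the denominator from the numerator of a ratio is the device of Fieller (1954). Single-sum local linear weights, their annihilation of linear terms, the stabilization of the denominator and equivalent kernels are found in Fan (1993) and Fan and Gijbels (1996). Doukhan and Lang (2009) control ratios through higher moments. The integration by parts in Lemma 1 follows Ferraty et al. (2007). Seifert and Gasser (1996) showed that local linear regression can have infinite variance, and Proposition 1(a) is an analogue for hazards.

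Section 2 gives the setting. Section 3 states the results and derives Theorem 1 from three elementary lemmas. Section 4 contains the remaining proofs, and Section 5 concludes.

## 2. Description of the Model, Notation and Assumptions

### 2.1. Model and estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$. Given $X=z$, the response has distribution function $F^z$ and density $f^z$. We fix $(x,y)$ and estimate
$$h^x(y)=\frac{f^x(y)}{1-F^x(y)}.$$

Two measurable real functions $\beta(\cdot,\cdot)$ and $\delta(\cdot,\cdot)$ are given, with $\beta(z,z)=0$ and $|\delta(\cdot,\cdot)|=d$. Without arguments, $\beta$ and $\delta$ stand for the random variables $\beta(X,x)$ and $\delta(x,X)$. An index $i$ refers to the $i$th observation. For a kernel $K$, a distribution function $H$ and bandwidths $h_K,h_H$, the estimator of [MMM] is
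$$\widehat h^x(y)=\frac{h_H^{-1}\sum_{i,j}W_{ij}\,H'\big((y-Y_j)/h_H\big)}{\sum_{i,j}W_{ij}\,\big[1-H\big((y-Y_j)/h_H\big)\big]},\qquad W_{ij}=\beta_i(\beta_i-\beta_j)K\Big(\frac{\delta_i}{h_K}\Big)K\Big(\frac{\delta_j}{h_K}\Big).\tag{1}$$
We set it to $0$ when the denominator vanishes. For an arbitrary fixed $\tau>0$, its truncation is
$$\widetilde h^x(y)=\max\big\{-\tau/h_H,\ \min\{\widehat h^x(y),\ \tau/h_H\}\big\}.\tag{2}$$

### 2.2. Notations and assumptions

Put $\phi_x(s)=\mathbb P(|\delta|<s)$ and
$$\psi_{l,0}(z,v)=\partial_v^lF^z(v),\qquad \psi_{l,1}(z,v)=\partial_v^lf^z(v).$$
With $\chi_x$ as in (H1) below, and with $q(1)$ denoting a left limit, put
$$\mu(q)=q(1)-\int_{-1}^1q'(u)\chi_x(u)\,du,\qquad M_k=\mu(u^kK),\qquad \Delta=M_0M_2-M_1^2 .$$

The first seven hypotheses are those of [MMM].

**(H1)** $\phi_x(s)>0$ for $s>0$. For each $t\in(-1,1)$, $\mathbb P(-s<\delta\le ts)/\phi_x(s)\to\chi_x(t)$ as $s\to0$.

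**(H2)** For $l\in\{0,2\}$ and $j\in\{0,1\}$, the function $\Psi_{l,j}(s)=\mathbb E[\psi_{l,j}(X,y)-\psi_{l,j}(x,y)\mid\beta=s]$ is twice differentiable at $0$.

**(H3)** $C_1d(z,x)\le|\beta(z,x)|\le C_2d(z,x)$ for some $C_1,C_2>0$ and all $z$. As $s\to0$,
$$\sup_{d(z,x)\le s}|\beta(z,x)-\delta(x,z)|=o(s),\qquad s\,\mathbb E[\beta\mathbf 1_{|\delta|\le s}]=o\big(\mathbb E[\beta^2\mathbf 1_{|\delta|\le s}]\big).$$

**(H4)** $K\ge0$ vanishes outside $(-1,1)$, is differentiable on $(-1,1)$ with integrable derivative, and $\mu(K^2)>0$.

**(H5)** The distribution function $H$ has a bounded derivative, and $\sigma^2=\int t^2H'(t)\,dt<\infty$.

**(H6)** $f^z(v)\le\alpha<\infty$ for all $(z,v)$, and $F^x(y)<1$.

**(H7)** $h_K\to0$, $h_H\to0$ and $nh_H\phi_x(h_K)\to\infty$.

The four tacit conditions are the following.

**(H8)** $\int tH'(t)\,dt=0$.

**(H9)** $\Delta>0$.

**(H10)** For $l,j$ as in (H2), $\Psi_{l,j}(0)=0$ and $\mathbb E[\psi_{l,j}(X,y)-\psi_{l,j}(x,y)\mid\beta,\delta]=\Psi_{l,j}(\beta)$.

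**(H11)** For $j\in\{0,1\}$ and $z$ near $x$,
$$\psi_{0,j}(z,y+v)=\psi_{0,j}(z,y)+v\psi_{1,j}(z,y)+\tfrac12v^2\psi_{2,j}(z,y)+v^2\varepsilon_j(z,v),$$
where $\varepsilon_j(z,v)\to0$ as $(d(z,x),v)\to(0,0)$.

**Some comments on the assumptions.** We have repaired two slips in (H1)–(H7). First, [MMM] define $\chi_x$ through the interval between $ts$ and $s$, with the inequalities reversed. Their integration by parts requires the complementary interval used here, and the two limits exist together. Second, their (H6) keeps $F^z(v)$ away from $1$ for all $v$, which no distribution function can satisfy; we require it only at $(x,y)$. Also, integrability of $K'$ is implicit in their constants, and we read the limits in (H1) and (H3) as limits in the radius.

Conditions (H8)–(H11) justify four steps in the proof of Lemma 1 of [MMM]:

- The term of order $h_H$ is dropped (H8).
- $\mathbb E W_{12}$ is treated as having exact order $h_K^2\phi_x^2(h_K)$ (H9).
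- The equality $\Psi_{l,j}(0)=0$ is used, and a weight involving $\delta$ is taken out of an expectation given $\beta$ (H10). The second half of (H10) is automatic if $\delta$ is a function of $\beta$.
- A Taylor remainder is averaged over the covariate (H11). This condition holds if the $\psi_{2,j}$ exist near $(x,y)$ and are continuous at that point.

## 3. Results

### 3.1. Main result: Mean Squared Convergence

Put
$$\ell(u)=\frac{M_2-M_1u}{\Delta},\qquad \kappa_B=\mu(u^2\ell K),\qquad\kappa_V=\mu(\ell^2K^2),$$
and
$$B_{f,H}=\frac{\sigma^2}2\,\partial_y^2f^x(y),\quad B_{F,H}=\frac{\sigma^2}2\,\partial_y^2F^x(y),\quad B_{f,K}=\frac{\kappa_B}2\Psi_{0,1}''(0),\quad B_{F,K}=\frac{\kappa_B}2\Psi_{0,0}''(0).$$

**Theorem 1.** *Assume (H1)–(H11). Then*
$$\mathbb E\big[\widetilde h^x(y)-h^x(y)\big]^2=B_n^2+\frac{V_{HK}}{nh_H\phi_x(h_K)}+o\Big(h_H^4+h_K^4+\frac1{nh_H\phi_x(h_K)}\Big),\tag{3}$$
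*where*
$$B_n=\frac{\big(B_{f,H}+h^x(y)B_{F,H}\big)h_H^2+\big(B_{f,K}+h^x(y)B_{F,K}\big)h_K^2}{1-F^x(y)},\qquad V_{HK}=\frac{h^x(y)\,\kappa_V}{1-F^x(y)}\int H'(t)^2dt .$$
*The same expansion holds for $\mathbb E\big[(\widehat h^x(y)-h^x(y))^2\mathbf 1_{G_n}\big]$, for events $G_n$ with $\mathbb P(G_n^c)=O\big((n\phi_x(h_K))^{-2}\big)$.*

*If $K$ is even, then $M_1=0$. Whenever $M_1=0$,*
$$\kappa_B=\frac{K(1)-\int_{-1}^1(u^2K(u))'\chi_x(u)\,du}{K(1)-\int_{-1}^1K'(u)\chi_x(u)\,du},\qquad \kappa_V=\frac{K^2(1)-\int_{-1}^1(K^2(u))'\chi_x(u)\,du}{\big(K(1)-\int_{-1}^1K'(u)\chi_x(u)\,du\big)^2}.\tag{4}$$

**Comparison remark.** In [MMM], $B_n$ has $-h^x(y)$ in place of $+h^x(y)$, and $V_{HK}$ lacks the factor $\int H'^2$. Their kernel constants are (4). Their formula (15) amounts to $M_1=0$, which can fail when $K$ is not even; Theorem 1 covers that case too.

Their proof also uses the bound $C/h_H$ for the density estimator, and treats the reciprocal of the estimated survival function as bounded. Neither bound holds in general, because the weights have both signs. Wherever both hold in absolute value, the truncation (2) with $\tau$ large has no effect.

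From now on we abbreviate
$$h=h_K,\quad g=h_H,\quad N=n\phi_x(h),\quad \lambda=h^x(y),\quad \bar F=1-F^x(y),$$
and write $\widehat\lambda,\widetilde\lambda$ for (1) and (2). The letter $C$ denotes constants independent of $n$, and $n$ is large. Define
$$U=\frac\beta h,\qquad V=\frac\delta h,\qquad A=\frac1gH'\Big(\frac{y-Y}g\Big),\qquad R=1-H\Big(\frac{y-Y}g\Big).$$
The proof is built on the residual
$$Z=A-\lambda R-c\beta,\qquad c=\Psi_{0,1}'(0)+\lambda\Psi_{0,0}'(0).$$

Let $\mathbb E_h$ be expectation conditional on the *window* $\{|\delta|<h\}$, on which $|U|\le C_2$. For a function $\xi$ of $(X,Y)$, put
$$\langle\xi\rangle=\frac1N\sum_{i=1}^nK(V_i)\xi_i,\qquad\text{so that}\qquad\mathbb E\langle\xi\rangle=\mathbb E_h[K(V)\xi].$$
The three lemmas below are proved in Section 4. The first two concern a single observation.

**Lemma 1.** *Assume (H1), (H3) and (H4). For $a\in\{1,2\}$ and any polynomial $p$, $\mathbb E_h[K^a(V)p(U)]\to\mu(K^ap)$ as $h\to0$. If $K$ is even, then $M_1=0$.*

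**Lemma 2.** *Under the hypotheses of Theorem 1, uniformly on the window,*
$$\begin{aligned}
\mathbb E[R\mid\beta,\delta]&=\bar F+o(1),\\
\mathbb E[Z\mid\beta,\delta]&=(B_{f,H}+\lambda B_{F,H})g^2+\tfrac12\big(\Psi_{0,1}''(0)+\lambda\Psi_{0,0}''(0)\big)h^2U^2+o(g^2+h^2),\\
g\,\mathbb E[Z^2\mid\beta,\delta]&=f^x(y)\textstyle\int H'^2+o(1).
\end{aligned}$$

**Lemma 3.** *Let $K$ be bounded and $0<b\le N$. If $|\xi|\le Cb$ on the window and $\mathbb E_h\xi^2\le Cb$, then $\|\langle\xi\rangle-\mathbb E\langle\xi\rangle\|_4=O(\sqrt{b/N})$.*

**Proof of Theorem 1.** Let $r=g^2+h^2+(Ng)^{-1/2}$. Then $r\to0$, and the remainder in (3) is $o(r^2)$.

*Step 1: an exact identity.* Since $\sum_iW_{ij}=Nh^2K(V_j)\big(\langle U^2\rangle-\langle U\rangle U_j\big)$, the estimator is the ratio of the values at $\xi=A$ and $\xi=R$ of the linear form
$$\xi\mapsto\langle U^2\rangle\langle\xi\rangle-\langle U\rangle\langle U\xi\rangle.$$
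This form vanishes at $\xi=\beta=hU$. Hence, when the denominator is not zero,
$$\widehat\lambda-\lambda=\frac{\langle U^2\rangle\langle Z\rangle-\langle U\rangle\langle UZ\rangle}{\langle U^2\rangle\langle R\rangle-\langle U\rangle\langle UR\rangle}.\tag{5}$$

*Step 2: linearization.* By Lemma 2, $\langle Z\rangle$ and $\langle UZ\rangle$ have means $O(r)$, and Lemma 3 applies to both with $b=1/g$. So
$$T=|\langle Z\rangle|+|\langle UZ\rangle|\quad\text{satisfies}\quad\|T\|_4=O(r).$$

Collect the other averages of (5) in $\Theta=(\langle U\rangle,\langle U^2\rangle,\langle R\rangle,\langle UR\rangle)$. Lemmas 1 and 2, and Lemma 3 with $b=1$, give
$$\mathbb E\Theta\to\theta=(M_1,M_2,\bar FM_0,\bar FM_1),\qquad\|\Theta-\mathbb E\Theta\|_4=O(N^{-1/2}).$$
At $\Theta=\theta$ the denominator of (5) equals $\bar F\Delta>0$. Fix $\epsilon>0$ so small that the denominator exceeds $\bar F\Delta/2$ on $G=G_n=\{|\Theta-\theta|\le\epsilon\}$. Markov's inequality gives $\mathbb P(G^c)=O(N^{-2})$.

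Replacing $\Theta$ by $\theta$ in (5) produces
$$L=\langle\ell(U)Z\rangle/\bar F,\qquad |L|\le CT.$$
On $G$, the coefficients of $\langle Z\rangle$ and $\langle UZ\rangle$ in (5) are Lipschitz functions of $\Theta$. Off $G$, we have $|\Theta-\theta|>\epsilon$. In both cases,
$$\big|(\widehat\lambda-\lambda)\mathbf 1_G-L\big|\le C\,|\Theta-\theta|\,T .$$
By the Cauchy–Schwarz inequality,
$$\big\|(\widehat\lambda-\lambda)\mathbf 1_G-L\big\|_2\le C\|\Theta-\theta\|_4\|T\|_4=o(r).\tag{6}$$

*Step 3: truncation.* For large $n$ we have $\tau/g\ge\lambda+1$. Truncation then acts only if $|\widehat\lambda-\lambda|>1$, and it moves $\widehat\lambda$ by at most $|\widehat\lambda-\lambda|$. So $|\widetilde\lambda-\widehat\lambda|\le(\widehat\lambda-\lambda)^2\le CT^2$ on $G$. Off $G$, we use $|\widetilde\lambda-\lambda|\le C/g$. Therefore
$$\big\|(\widetilde\lambda-\lambda)-(\widehat\lambda-\lambda)\mathbf 1_G\big\|_2\le C\|T\|_4^2+\frac C{Ng}=O(r^2).\tag{7}$$

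*Step 4: the second moment of $L$.* By (6), (7) and $\|L\|_2=O(r)$, both mean squared errors equal $\mathbb EL^2+o(r^2)$. Now $L$ is a sum of independent, identically distributed variables, and $\mu(\ell K)=1$. So Lemmas 1 and 2 give
$$\mathbb EL=\frac{\mathbb E_h[K(V)\ell(U)Z]}{\bar F}=B_n+o(g^2+h^2),$$
$$\operatorname{Var}L=\frac{\mathbb E_h[K^2(V)\ell^2(U)Z^2]}{N\bar F^2}-\frac{(\mathbb EL)^2}n=\frac{V_{HK}}{Ng}+o(r^2).$$
This proves both expansions. Finally, $M_1=0$ for even $K$ by Lemma 1, and $M_1=0$ gives $\ell=1/M_0$, hence (4). ∎

### 3.2. Why the statement has to be corrected

This subsection is not needed for the proof of Theorem 1. In the *basic model*:

- $\mathcal F=(-1,1)$, $x=0$, and $\beta=\delta=X$ is uniform on $\mathcal F$;
- $Y$ is standard exponential and independent of $X$, and $y=1$;
- $H(t)=1/(1+e^{-t})$, and $K$ is any even kernel satisfying (H4) that is positive on $(-1,1)$.

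Here $\mu(q)=\frac12\int_{-1}^1q$ and every $\Psi_{l,j}$ vanishes. All our hypotheses hold once the bandwidths satisfy (H7).

**Proposition 1.** *In the basic model:*

*(a) $\mathbb E|\widehat h^x(y)|=\infty$ for all $n\ge2$, $0<h_K<1$ and $h_H>0$.*

*(b) $B_n=0$ and $V_{HK}=e\kappa_V/6$, whereas the formulas of [MMM] give $\pi^2h_H^2/3$ and $e\kappa_V$.*

Thus the printed expansion fails, with or without the truncation (2).

**Proposition 2.** *If any one of (H8), (H10), (H11) is deleted from Theorem 1, the mean squared error of $\widetilde h^x(y)$ need not even be $O\big(h_H^4+h_K^4+(nh_H\phi_x(h_K))^{-1}\big)$. If (H9) is deleted, the ratio (1) can be $0/0$ for every sample.*

## 4. Proofs

**Proof of Lemma 1.** Let $q=K^ap$. On the window,
$$q(V)=q(1)-\int_{-1}^1q'(t)\mathbf 1_{V\le t}\,dt.$$
Fubini's theorem, (H1) and dominated convergence give $\mathbb E_h\,q(V)\to\mu(q)$. By (H3), $U-V\to0$ uniformly on the window, so $p(V)$ may be replaced by $p(U)$.

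Now put $m(s)=\mathbb E[\delta\mathbf 1_{|\delta|\le s}]$. By (H3), $m(s)=o\big(s\,\mathbb P(|\delta|\le s)\big)$, so $\sup_{s<h}|m(s)|=o(h\phi_x(h))$. If $K$ is even, then $K(V)=K(1)-\int_0^1K'(t)\mathbf 1_{|V|\le t}\,dt$ on the window. Hence
$$h\phi_x(h)\,\mathbb E_h[VK(V)]=K(1)\,m(h-)-\int_0^1K'(t)\,m(th)\,dt=o(h\phi_x(h)),$$
and $M_1=0$. ∎

**Proof of Lemma 2.** Choose $v_0>0$ such that $|\varepsilon_j(z,v)|\le1$ whenever $d(z,x)\le v_0$ and $|v|\le v_0$. The functions $\psi_{0,j}$ are bounded. Taking $v=\pm v_0$ in (H11) therefore shows that $\psi_{1,j}(z,y)$ and $\psi_{2,j}(z,y)$ are bounded for $d(z,x)\le v_0$. It follows that $\varepsilon_j(z,v)$ is bounded for these $z$ and all real $v$.

Put $I_j(z)=\int H'(t)\psi_{0,j}(z,y-gt)\,dt$. Fubini's theorem gives $\mathbb E[R\mid X]=1-I_0(X)$, and a change of variable gives $\mathbb E[A\mid X]=I_1(X)$. By (H8), (H11) and dominated convergence,
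$$I_j(z)=\psi_{0,j}(z,y)+\tfrac12\sigma^2g^2\psi_{2,j}(z,y)+o(g^2),\tag{8}$$
$$g\,\mathbb E[A^2\mid X=z]=\int H'(t)^2f^z(y-gt)\,dt=\psi_{0,1}(z,y)\int H'^2+o(1).\tag{9}$$
The dominating functions are $Ct^2H'(t)$ and $CH'(t)$ respectively. Both formulas hold along every sequence $z=z_n$ with $d(z_n,x)<h$, hence uniformly on the window.

Now condition on $(\beta,\delta)$. By (H10), this replaces $\psi_{l,j}(X,y)$ by $\psi_{l,j}(x,y)+\Psi_{l,j}(\beta)$. Since $|\beta|\le C_2h$ on the window, (H2) and $\Psi_{l,j}(0)=0$ give, uniformly there,
$$\Psi_{2,j}(\beta)=o(1),\qquad\Psi_{0,j}(\beta)=\Psi_{0,j}'(0)\beta+\tfrac12\Psi_{0,j}''(0)h^2U^2+o(h^2).$$

The first assertion now follows from (8) with $j=0$. For the second, apply (8) to
$$\mathbb E[Z\mid X]=I_1(X)+\lambda I_0(X)-\lambda-c\beta.$$
The constant term is $f^x(y)-\lambda\bar F=0$, and the terms linear in $\beta$ cancel by the choice of $c$. The third assertion follows from (9), because $Z-A$ is bounded on the window, $A\ge0$ and $\mathbb E[A\mid X]\le\alpha$. ∎

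**Proof of Lemma 3.** The variables $\eta_i=K(V_i)\xi_i-\mathbb E[K(V)\xi]$ are independent and centred. They satisfy $|\eta_i|\le Cb$ and $n\mathbb E\eta_1^2\le CNb$. Thus
$$\mathbb E\Big(\sum_i\eta_i\Big)^4\le n\mathbb E\eta_1^4+3\big(n\mathbb E\eta_1^2\big)^2\le C(Nb^3+N^2b^2)\le CN^2b^2.$$
Divide by $N^4$. ∎

The proof of Theorem 1 is now complete. We turn to the counterexamples.

**Proof of Proposition 1.** (a) Consider the event that $X_1,X_2$ are distinct points of $(0,h)$, that $|X_i|\ge h$ for $i\ge3$, and that $Y_1<Y_2$. It has positive probability. On it, $0<R_1<R_2$, $A_i=R_i(1-R_i)/g$, and almost surely
$$\widehat\lambda=\frac{X_2A_1-X_1A_2}{X_2R_1-X_1R_2}.$$
Fix all variables except $X_1$. The denominator has a simple zero at $X_1=X_2R_1/R_2\in(0,h)$. There the numerator equals $X_2R_1(R_2-R_1)/g\ne0$. So the integral of $|\widehat\lambda|$ over $X_1\in(0,h)$ diverges, and Tonelli's theorem gives (a).

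(b) Substitute $\lambda=1$, $\bar F=e^{-1}$, $\partial_y^2f^x(y)=-\partial_y^2F^x(y)=e^{-1}$, $\sigma^2=\pi^2/3$ and $\int H'^2=1/6$. ∎

**Proof of Proposition 2.** We modify the basic model, taking $K=\mathbf 1_{(-1,1)}$ and $g=h=n^{-1/6}$. Each modification keeps every hypothesis except the one named.

*Without (H9).* Take $X\equiv x$. Then every $W_{ij}$ is zero.

In the other three examples, $\lambda=1$, $c=0$, $\ell=1$, and $(Ng)^{-1/2}$ is of exact order $h^2$. Moreover:

- $\mathbb E[R\mid X]\to\bar F$ uniformly on the window, so $\mathbb E\Theta\to\theta$;
- $\mathbb E_hZ^2=O(1/g)$, by (H5) and (H6);
- $\mathbb E\langle Z\rangle=\mathbb E_hZ$, and $\mathbb E\langle UZ\rangle=0$ by symmetry.

These facts replace every use of Lemma 2 in Steps 1–3. So (6) and (7) hold with $r=|\mathbb E_hZ|+(Ng)^{-1/2}$, provided $\mathbb E_hZ\to0$. If also $|\mathbb E_hZ|/h^2\to\infty$, then $\mathbb E\widetilde\lambda-\lambda\sim\mathbb E_hZ/\bar F$, and the mean squared error is not $O(h^4)$. It remains to compute $\mathbb E_hZ$.

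*Without (H8).* Replace $H(t)$ by $H(t-1)$, and let $Y$ be uniform on $(0,2)$. Then $\mathbb E_hZ=-h/2+O(h^2)$.

*Without (H10).* Let $X=(\zeta,\omega)$ be uniform on $\mathcal F=(-\frac14,\frac14)\times\{-1,1\}$, and let $x=(0,1)$. Put
$$\beta=\zeta,\qquad\delta=\zeta(1+\omega|\zeta|^{1/2}),$$
the two-argument functions being the corresponding differences. Given $X$, let $Y$ be exponential with rate $1+\omega|\zeta|$. Averaging over $\omega$ makes each $\Psi_{l,j}$ smooth and even.

Formula (8) does not use (H10), and it gives $\mathbb E[Z\mid X]=e^{-1}\omega|\zeta|+O(h^2)$ on the window. The window is $\{|\zeta|<a_\omega\}$, where $a_\omega=h-\omega h^{3/2}+O(h^2)$. Hence
$$\mathbb E_hZ=\frac{a_1-a_{-1}}{2e}+O(h^2)=-e^{-1}h^{3/2}+O(h^2).$$

*Without (H11).* Let $Q\ge0$ be smooth, not identically zero, supported in $(1,2)$, with $|Q'|\le e^{-3}$. Keep $F^0$ standard exponential, and for $z\ne0$ put
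$$F^z(v)=1-e^{-v}+z^2Q\big((v-1)/|z|\big),\qquad v>0.$$
These are distribution functions with uniformly bounded densities. Each agrees with $F^0$ near $v=1$, so every $\Psi_{l,j}$ vanishes. For $|z|=hu$ with $0<u<1$, integration by parts gives
$$\mathbb E[Z\mid X=z]=hu\int H'(t)Q'(-t/u)\,dt+O(h^2)=hu^2\int H''(t)Q(-t/u)\,dt+O(h^2),$$
uniformly in $u$. Since $H''>0$ on $(-\infty,0)$, averaging over $u$ gives $\mathbb E_hZ=\gamma h+O(h^2)$ with $\gamma>0$. ∎

## 5. Conclusion and Perspectives

Under (H1)–(H11), the error of the truncated local linear hazard estimator equals one average of independent variables, up to a remainder that is negligible in $L^2$. The corrected bias and variance are the leading terms of the mean and variance of that average. For the untruncated estimator, an unconditional expansion is in general impossible.

Independence enters the proof of Theorem 1 only through Lemma 3 and the variance of $L$. These are the two estimates to revisit for dependent data, which we have not treated.
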